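\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\bJ}{\mathbf J}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\bf When Does the Least Favourable Prior Determine\\ the Robust Control of a Partially Observed System?}
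\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We consider robust control of a partially observed regime-switching system with finitely many models, and ask whether it suffices to solve the Bayesian problem for a least favourable prior of full support. The coefficients are bounded and $C^{1,1}$ in the state, the initial state and regime are known, and the signal and observation noises are independent. No convexity is assumed. For two models, let $I(t)$ be the squared $L^2(0,t)$ distance between the observation drifts, frozen at the initial state and regime. The answer is yes for all dynamics and costs if and only if $\int_{0}^{T}\exp(-ct^2/I(t))\,dt/t=\infty$ for every $c>0$. For any finite number of models whose frozen drifts are constant in time, it is yes if and only if these drifts are affinely independent. The same criteria decide whether the Bayes value is always differentiable at priors of full support. When they fail, there is a system whose Bayesian problem has optimal controls while its robust problem has none. We also obtain a sharp criterion for two $g$-expectations of $\kappa$-ignorance type, when the controller can switch off the diffusion of the state, and apply it to portfolio selection.

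\medskip
\noindent{\bf Key words:} Model uncertainty, partial information, regime switching, least favourable prior, integral test

\medskip
\noindent{\bf AMS subject classifications.} 93E20, 93E11, 62C20, 60H30.

\section{Introduction}

Fix $T>0$. On a complete probability space $(\Omega,\cF,\PP)$, take a Brownian motion $W$, a $d$-dimensional Brownian motion $G$, and a finite-state Markov chain $\alpha$ with $\alpha(0)=i_0$, all independent. Let $(\cF_t)$ be their augmented filtration and $(\cG_t)$ that of $G$. Write $M_{ij}$ for the compensated number of jumps of $\alpha$ from $i$ to $j$, and $\beta\bullet dM=\sum_{i\ne j}\beta_{ij}dM_{ij}$. A \emph{control} is a $(\cG_t)$-predictable process with values in a nonempty compact set $V\subset\R^l$.

The unknown model is $\theta\in\{1,\dots,K\}$, where $K\ge2$. Following Hao, Wen and Xiong \cite{HWX}, consider
\begin{equation}\label{state}
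\left\{\begin{aligned}
dX^v_\theta(t)&=b_\theta(t,X^v_\theta(t),v(t),\alpha(t-))dt+\sigma_\theta(t,X^v_\theta(t),v(t),\alpha(t-))dW(t)\\
&\quad+\beta_\theta(t,X^v_\theta(t-),v(t),\alpha(t-))\bullet dM(t),\\
dR^v_\theta(t)&=R^v_\theta(t)\ip{h_\theta(t,X^v_\theta(t),\alpha(t-))}{dG(t)},\\
X^v_\theta(0)&=x_0\in\R^n,\qquad R^v_\theta(0)=1.
\end{aligned}\right.
\end{equation}
Under the probability $R^v_\theta(T)d\PP$, the observation $G$ has drift $h_\theta$. The risk in model $\theta$ and the \emph{risk vector} are
\[
J_\theta(v)=\E\big[R^v_\theta(T)\Psi_\theta(X^v_\theta(T))\big],\qquad \bJ(v)=(J_1(v),\dots,J_K(v)).
\]

\begin{assumption}\label{A}
The maps $b_\theta,\sigma_\theta,\beta_{\theta,ij},h_\theta,\Psi_\theta$ are Borel, bounded and differentiable in $x$. Their $x$-derivatives are bounded and Lipschitz in $x$, uniformly in the other variables.
\end{assumption}

A running cost with the same regularity is covered by adding a state coordinate. Let $\cP\subset\R^K$ be the simplex of priors, and let $\cQ\subset\cP$ be nonempty, compact and convex. We compare the robust problem, for which we keep the name used in \cite{HWX}, with the Bayesian one.

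\medskip
{\bf Problem (PRUC).} Minimize $J(v)=\max_{Q\in\cQ}\ip{Q}{\bJ(v)}$.

\smallskip
{\bf Problem (B$_Q$).} Minimize $\ip{Q}{\bJ(v)}$.
\medskip

The \emph{Bayes value} $U(Q)=\inf_v\ip Q{\bJ(v)}$ is concave and Lipschitz on $[0,\infty)^K$. A maximizer of $U$ over $\cQ$ is called a \emph{least favourable prior}.

\subsection{Motivation}

The necessary condition in \cite[Theorem 4.5]{HWX} starts from an optimal control and produces a worst-case prior. In applications one wants to go the other way: find a least favourable prior $\bar Q$, solve (B$_{\bar Q}$), and use the resulting control. This can fail.

\begin{example}\label{ex}
Let $K=2$, $d=1$, $\cQ=\cP$, $h_1=h_2=0$, $V=[-1,1]$ and $X(t)=\int_0^tv(s)ds$. On $[-T,T]$ put
\[
\Psi_1(x)=T^2-x^2+x,\qquad \Psi_2(x)=T^2-x^2-x.
\]
Then $J_1+J_2=2\E[T^2-X(T)^2]\ge0$. By Blumenthal's zero-one law, equality holds only for $v\equiv1$ and $v\equiv-1$, whose risk vectors are $\pm(T,-T)$. So $(\frac12,\frac12)$ is least favourable, and both of its optimal controls have $J=T$. Using $v=0$ until time $\eps$ and the sign of $G(\eps)$ afterwards gives $J\le2T\eps$. Hence $\inf J=0$, and the infimum is not attained.
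\end{example}

The obstacle is a \emph{tie}: two Bayes-optimal controls have different risk vectors. Balancing them would require a coin toss at time zero, and $\cG_0$ is trivial. In this example the observation says nothing about $\theta$. In \cite{HWX} its drift depends on $\theta$, so the controller learns. We ask how much learning is needed to exclude ties.

\subsection{Literature Review}

Least favourable priors go back to Wald \cite{Wald}. The classical way to recover a minimax rule from such a prior is to know that its Bayes rule is unique. Hu and Wang \cite{HW} proved a maximum principle for recursive costs under a set of priors, and \cite{HWX} extended it to partial information and regime switching. The sufficient conditions in both papers need convexity. The one in \cite[Theorem 4.9]{HWX} also assumes that the prior is a worst case for the candidate control, which is the property that a tie can destroy.

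Two works are particularly close to our question. Carruth, Eggl, Fefferman and Rowley \cite{CEFR} reduce a scalar linear-quadratic minimax regret problem to a Bayesian one, conditionally on the existence of a regular solution of the Bellman equation. Li and Zhou \cite{LZ} prove strong duality for Markov decision processes with a fixed unknown parameter. They point out in their Remark 2.7 that a Bayes strategy for the worst prior need not be robustly optimal, and they modify the problem by entropy regularization to obtain approximate solutions. We determine when, in continuous time, the observations make such a modification unnecessary.

Ties are kinks of $U$. For controlled diffusions in finite dimension, smoothness of the value along nondegenerate directions of the noise is classical; see Krylov \cite[Chapter 4]{Kr}, and Strulovici and Szydlowski \cite{SS} in dimension one. The reason is that a gain of order $\sqrt t$ beats a loss of order $t$. In optimal stopping, De Angelis and Peskir \cite{DP} derive $C^1$ regularity from probabilistic regularity of the boundary. In our problem the state of the separated system is a measure, the noise in the posterior may vanish at time zero, and the coefficients are only measurable in time. Hijab \cite{Hij}, who treats partially observed control on the space of measures, takes a directional differentiability of the value as a hypothesis for his feedback characterization. We know of no earlier necessary and sufficient condition for the absence of ties in such problems.

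\subsection{The Contribution of This Paper}

The answer depends only on the \emph{frozen drifts}
\[
g_\theta(t)=h_\theta(t,x_0,i_0).
\]
By a \emph{system with frozen drifts $g$} we mean any choice of the data above, of any state dimension, that satisfies Assumption \ref{A} and this identity. We read $\exp(-c/0)$ as $0$.

\begin{theorem}\label{main}
Let $g_1,\dots,g_K:[0,T]\to\R^d$ be bounded and Borel. Suppose that $K=2$, or that every $g_\theta$ is constant. Then the following are equivalent.
\begin{itemize}
\item[\rm(a)] In the case $K=2$, with $I(t)=\int_0^t|g_1-g_2|^2ds$,
\begin{equation}\label{test}
\int_0^T\exp\Big(-\frac{ct^2}{I(t)}\Big)\frac{dt}t=\infty\quad\text{for every }c>0.
\end{equation}
In the constant case, $g_1,\dots,g_K$ are affinely independent.
\item[\rm(b)] For every system with frozen drifts $g$, the Bayes value is $C^1$ on $(0,\infty)^K$.
\item[\rm(c)] For every such system, every $\cQ$, and every least favourable prior $\bar Q$ of full support, {\rm(PRUC)} and {\rm(B$_{\bar Q}$)} have the same minimizing sequences, and hence the same optimal controls.
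\item[\rm(d)] For every system, $\cQ$ and $\bar Q$ as in {\rm(c)}, if {\rm(B$_{\bar Q}$)} has an optimal control, then so does {\rm(PRUC)}.
\end{itemize}
\end{theorem}

\begin{itemize}
\item[(i)] Condition \eqref{test} is a test of Kolmogorov--Petrovsky type \cite{Pet}. It says that the frozen log-likelihood ratio is not $O(t)$ as $t\downarrow0$. If $|g_1-g_2|=t^a$, it holds exactly when $a\le\frac12$. If $|g_1-g_2|^2=t/(\log\log\frac1t)^a$ near zero, it holds exactly when $a<1$. Information that arrives after an initial interval plays no role.
\item[(ii)] With a scalar observation and constant frozen drifts, two models with distinct drifts never tie at a prior of full support. Three models can tie, however different their drifts are.
\item[(iii)] Theorem \ref{suff} gives a sufficient condition for every $K$ and every bounded Borel $g$. Its proof needs neither a Bellman equation nor the existence of optimal controls. It shows that a tie would trap the log-likelihoods in sets of width $O(t)$ at all small dyadic times.
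\item[(iv)] Theorem \ref{main} leaves out the backward equation and the correlated noise of \cite{HWX}. Remark \ref{corr} shows that correlated noise cannot be allowed without restriction. Theorem \ref{gexp} treats a two-model class with both features.
\end{itemize}

Section \ref{S2} contains short-time estimates, and Section \ref{S3} relates the two problems. Section \ref{S4} proves Theorem \ref{main}. Section \ref{S5} deals with $g$-expectations and portfolios, and Section \ref{S6} concludes.

\section{Preliminaries}\label{S2}

Assumption \ref{A} is in force throughout. Constants $C$ may change from line to line, and never depend on time or on the control. We use the standard moment estimate for equations driven by Brownian motions and $M$, with random coefficients that are uniformly Lipschitz \cite[Theorem 2.2]{HWX}. For $p\ge2$, it bounds $\E\sup_t|X(t)|^p$ by $C(|X(0)|^p+\E\int_0^T|c(t)|^pdt)$, where $c(t)$ collects the coefficients evaluated at the state $0$.

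Let $\cV_t$ be the set of controls on $[t,T]$ that are predictable for the increments $G(\cdot)-G(t)$. For $u\in\cV_t$, let $\varphi^u_\theta(t,x,i)$ be the risk in model $\theta$ when \eqref{state} is started at time $t$ from $X=x$, $\alpha=i$, $R=1$. Put
\[
\cR_t=\{\varphi^u(t,x_0,i_0):u\in\cV_t\}\subset\R^K,\qquad U_t(q)=\inf_{r\in\cR_t}\ip qr,\qquad \cC=\overline{\cR_0}.
\]
These sets are uniformly bounded, and $U_0=U$.

\begin{lemma}\label{taylor}
The gradient $D^u=\partial_x\varphi^u_\theta(t,x_0,i_0)$ exists, $|D^u|\le C$, and
\[
|\varphi^u_\theta(t,x,i)-\varphi^u_\theta(t,x_0,i_0)-\ip{D^u}{x-x_0}|\le C\big(|x-x_0|^2+\1_{\{i\ne i_0\}}\big).
\]
\end{lemma}

\begin{proof}
Let $i=i_0$. The pair $\Xi^x=(X,\log R)$ started from $(x,0)$ solves an equation whose coefficients have bounded Lipschitz derivatives. Let $\Xi'$ solve its linearization along $\Xi^{x_0}$, started from $(x-x_0,0)$. By the moment estimate, $\Xi'$ and $\Xi^x-\Xi^{x_0}$ are $O(|x-x_0|)$ in every $L^p$, uniformly in time. The process $\Xi^x-\Xi^{x_0}-\Xi'$ solves the linearized equation with forcing terms bounded by $C|\Xi^x-\Xi^{x_0}|^2$, so it is $O(|x-x_0|^2)$ in every $L^p$. Now apply Taylor's formula to $(x,y)\mapsto\exp(y)\Psi_\theta(x)$, and use that $R$ has bounded moments of every order. For $i\ne i_0$, the claim follows from the bounds on $\varphi^u$ and $D^u$.
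\end{proof}

Regard a control $v$ as a predictable functional of $G$. Freezing the observed path on $[0,t]$ gives a continuation $v^{t,G}\in\cV_t$. Pathwise uniqueness and the Markov property of $(W,G,\alpha)$ give the usual conditioning identity
\begin{equation}\label{markov}
\E\big[R^v_\theta(T)\Psi_\theta(X^v_\theta(T))\,\big|\,\cF_t\big]=R^v_\theta(t)\,\varphi^{v^{t,G}}_\theta(t,X^v_\theta(t),\alpha(t));
\end{equation}
see \cite{CTT} for a detailed account in the diffusion case. Define
\[
\rho^v_\theta(t)=\E\big[R^v_\theta(T)\Psi_\theta(X^v_\theta(T))\,\big|\,\cG_t\big],\qquad r^v(t)=\varphi^{v^{t,G}}(t,x_0,i_0)\in\cR_t,
\]
\[
L_\theta(t)=\exp\Big(\int_0^t\ip{g_\theta}{dG}-\frac12\int_0^t|g_\theta|^2ds\Big).
\]
The process $\rho^v$ is a martingale that starts at $\bJ(v)$. In the next lemma it matters that the error of order $t$ is bounded pathwise.

\begin{lemma}\label{freeze}
There are random variables $\eps^v(t)\ge0$ with $\E\,\eps^v(t)\le Ct^{3/2}$ such that
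\begin{equation}\label{fr}
|\rho^v_\theta(t)-L_\theta(t)r^v_\theta(t)|\le CtL_\theta(t)+\eps^v(t),\qquad\theta=1,\dots,K.
\end{equation}
Consequently,
\begin{equation}\label{fr2}
\E|\rho^v(t)-r^v(t)|\le C\sqrt t,\qquad \sup_{r\in\cR_t}\operatorname{dist}(r,\cC)\le Ct.
\end{equation}
\end{lemma}

\begin{proof}
We omit $v$ and $\theta$. The processes $W$ and $M$ remain martingales in the filtration $(\cF_t\vee\cG_T)$, and the coefficients are bounded. Hence, almost surely,
\[
\big|\E[X(t)-x_0|\cG_t]\big|+\E\big[|X(t)-x_0|^2\big|\cG_t\big]+\PP(\alpha(t)\ne i_0|\cG_t)\le Ct.
\]
Put $\zeta(t)=\varphi^{v^{t,G}}(t,X(t),\alpha(t))-r(t)$ and $\tilde h(t)=h(t,X(t),\alpha(t))-g(t)$. Lemma \ref{taylor}, the same expansion for $h$, and boundedness give
\begin{equation}\label{cond}
\big|\E[\zeta(t)|\cG_t]\big|+\E[\zeta(t)^2|\cG_t]+\big|\E[\tilde h(t)|\cG_t]\big|+\E[|\tilde h(t)|^2|\cG_t]\le Ct.
\end{equation}
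We have $d(R-L)=\ip{(R-L)h+L\tilde h}{dG}$, and $L$ is $(\cG_t)$-adapted. So \eqref{cond} and Gronwall's lemma yield $\E|R(t)-L(t)|^2\le Ct^2$. Moreover,
\[
\E[R(t)-L(t)|\cG_t]=\int_0^t\big\langle\E[(R-L)(s)h(s)|\cG_s]+L(s)\E[\tilde h(s)|\cG_s],\,dG(s)\big\rangle.
\]
The integrand has $L^2$ norm at most $Cs$, so the integral has $L^2$ norm at most $Ct^{3/2}$. By \eqref{markov}, at time $t$,
\[
\rho-Lr=L\,\E[\zeta|\cG_t]+\E[(R-L)\zeta|\cG_t]+r\,\E[R-L|\cG_t].
\]
The first term is bounded by $CtL$. The other two have $L^1$ norm at most $Ct^{3/2}$. This proves \eqref{fr}.

The first bound in \eqref{fr2} follows because $\E|L(t)-1|\le C\sqrt t$. For the second, take expectations in \eqref{fr} for a control that equals a given $u\in\cV_t$ after time $t$.
\end{proof}

\section{The Equivalent Bayesian Problem}\label{S3}

The two lemmas of this section rest on classical ideas. The first replaces a coin by a nonatomic observation, in the spirit of Dvoretzky, Wald and Wolfowitz \cite{DWW}. The second is an envelope argument.

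\begin{lemma}\label{convex}
The compact set $\cC$ is convex.
\end{lemma}

\begin{proof}
Let $v,v'$ be controls. As $t\downarrow0$, $\rho^v(t)\to\bJ(v)$ in $L^1$, and likewise for $v'$. By \eqref{fr2}, there are $u_t,u'_t\in\cV_t$ whose points in $\cR_t$ converge to $\bJ(v)$ and $\bJ(v')$. After time $t$, use $u_t$ if the first coordinate of $G(t)$ is positive, and $u'_t$ otherwise. By \eqref{fr2}, the risk vector of this control tends to $\frac12(\bJ(v)+\bJ(v'))$. A closed set that contains its midpoints is convex.
\end{proof}

For $Q\in(0,\infty)^K$ define
\[
F(Q)=\{r\in\cC:\ip Qr=U(Q)\}.
\]
This is the set of limits of risk vectors along minimizing sequences of (B$_Q$). The next lemma uses only the compactness of $\cC$.

\begin{lemma}\label{equiv}
\begin{itemize}
\item[\rm(i)] $U$ is differentiable at $Q\in(0,\infty)^K$ if and only if $F(Q)$ is a single point. That point is then $\nabla U(Q)$.
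\item[\rm(ii)] Suppose $U$ is differentiable at a least favourable prior $\bar Q$ of full support. Then
\[
\inf J=U(\bar Q)=\max_{Q\in\cQ}\ip Q{\nabla U(\bar Q)},
\]
and {\rm(PRUC)} and {\rm(B$_{\bar Q}$)} have the same minimizing sequences.
\item[\rm(iii)] Suppose $U$ is differentiable on $(0,\infty)^K$ and $\cQ$ contains a prior of full support. For $\tau>0$, let $Q^\tau$ maximize $U(Q)+\tau\sum_\theta\log Q_\theta$ over $\cQ$. Then every minimizing sequence $(v_n)$ of {\rm(B$_{Q^\tau}$)} satisfies $\lim J(v_n)\le\inf J+K\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Every point of $F(Q)$ is a supergradient of $U$ at $Q$, which gives one implication. If $F(Q)=\{r\}$ and $r'\in F(Q')$, then
\[
\ip{Q'-Q}{r'-r}\le U(Q')-U(Q)-\ip{Q'-Q}r\le0.
\]
By compactness, $r'\to r$ as $Q'\to Q$. This gives the other implication.

(ii) Put $r=\nabla U(\bar Q)$. Maximality of $\bar Q$ gives $\ip Qr\le\ip{\bar Q}r=U(\bar Q)$ for $Q\in\cQ$. Along a minimizing sequence of (B$_{\bar Q}$) we have $\bJ(v_n)\to r$, so $J(v_n)\to U(\bar Q)$. Both assertions now follow from $U(\bar Q)\le\ip{\bar Q}{\bJ(v)}\le J(v)$.

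(iii) Put $r=\nabla U(Q^\tau)$, so that $\bJ(v_n)\to r$. For $Q\in\cQ$, the first-order condition is $\ip{Q-Q^\tau}r+\tau\sum_\theta(Q_\theta/Q^\tau_\theta-1)\le0$. Hence $\ip Qr\le U(Q^\tau)+K\tau\le\inf J+K\tau$.
\end{proof}

Part (iii) serves as a substitute for (ii) when no least favourable prior has full support.

\section{Sufficient and Necessary Conditions}\label{S4}

\subsection{Excited Directions}

Let $H=\{z\in\R^K:\sum_\theta z_\theta=0\}$ and $t_k=2^{-k}T$.

\begin{definition}
For $e\in H\setminus\{0\}$ put
\[
\gamma_k(e)=\inf\Big\{\int_{t_{k+1}}^{t_k}\Big|\sum_\theta\mu_\theta g_\theta(s)\Big|^2ds:\ \mu\in H,\ \ip\mu e=1\Big\}.
\]
We call $e$ \emph{excited} if $\sum_k\exp(-ct_k^2/\gamma_k(e))=\infty$ for every $c>0$.
\end{definition}

\begin{lemma}\label{tests}
\begin{itemize}
\item[\rm(i)] If the $g_\theta$ are continuous at $0$ and the vectors $g_\theta(0)$ are affinely independent, then every $e\in H\setminus\{0\}$ is excited.
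\item[\rm(ii)] Let $K=2$, and let $B$ be a continuous martingale with $B(0)=0$ and quadratic variation $I$. Then $e=(\frac12,-\frac12)$ is excited if and only if \eqref{test} holds. The supremum $\sup_{0<t\le T}|B(t)|/t$ is almost surely infinite if \eqref{test} holds, and almost surely finite otherwise.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For small $s$ and all $\mu\in H$ we have $|\sum_\theta\mu_\theta g_\theta(s)|\ge|\mu|/C$. So $\gamma_k(e)/t_k$ is bounded below for large $k$.

(ii) Here $\gamma_k=I(t_k)-I(t_{k+1})$. Since $I$ is nondecreasing, \eqref{test} is equivalent to the divergence of $\sum_k\exp(-ct_k^2/I(t_k))$ for every $c>0$. This holds if $e$ is excited, because $\gamma_k\le I(t_k)$. Conversely, suppose $x_k=\exp(-ct_k^2/\gamma_k)$ is summable. From
\[
\frac{I(t_k)}{t_k^2}=\sum_{j\ge0}4^{-j}\frac{\gamma_{k+j}}{t_{k+j}^2}\le2\sup_{j\ge0}2^{-j}\frac{\gamma_{k+j}}{t_{k+j}^2}
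\]
we get
\[
\sum_k\exp\Big(-\frac{2ct_k^2}{I(t_k)}\Big)\le\sum_{k,j}x_{k+j}^{2^j}\le\sum_k\frac{x_k}{1-x_k}<\infty.
\]

The increments $B(t_k)-B(t_{k+1})$ are independent centred Gaussian variables with variances $\gamma_k$. If $e$ is excited, the second Borel--Cantelli lemma shows that their ratios to $t_k$ are unbounded. If it is not, the reflection principle and the first Borel--Cantelli lemma give a constant $C$ such that, almost surely, $\sup_{[t_{k+1},t_k]}|B-B(t_{k+1})|\le Ct_k$ for all large $k$. Summing these bounds gives $B(t)=O(t)$.
\end{proof}

\subsection{Sufficient Condition}

\begin{theorem}\label{suff}
Let Assumption \ref{A} hold, with arbitrary $K$ and $g$. Let $Q\in(0,\infty)^K$, and let $e$ be excited. Then
\begin{equation}\label{orth}
\sum_\theta Q_\theta e_\theta(r^+_\theta-r^-_\theta)=0\qquad\text{for all }r^+,r^-\in F(Q).
\end{equation}
If the excited directions span $H$, then $U\in C^1((0,\infty)^K)$.
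\end{theorem}

\begin{proof}
The vector $(Q_\theta(r^+_\theta-r^-_\theta))_\theta$ lies in $H$. So the last assertion follows from \eqref{orth}, Lemma \ref{equiv}(i), and the fact that a differentiable concave function is $C^1$.

By Lemma \ref{convex}, $F(Q)$ is a face of the compact convex set $\cC$. It is therefore enough to prove \eqref{orth} when $r^\pm\in F(Q)$ are extreme points of $\cC$. Suppose that the sum in \eqref{orth} has absolute value $a>0$. Choose controls $v_n^\pm$ with $\bJ(v_n^\pm)\to r^\pm$. They are $\delta_n$-optimal for (B$_Q$), with $\delta_n\to0$. Put $\Pi(t)=(Q_\theta L_\theta(t))_\theta$. Constants may now depend on $Q$ and $e$. We reach a contradiction in five steps.

\smallskip
\emph{Step 1 (Continuations are nearly optimal).} We claim that if $v$ is $\delta$-optimal for (B$_Q$), then
\begin{equation}\label{dpp}
\ip{\Pi(t)}{r^v(t)}\le U_t(\Pi(t))+C_0t|\Pi(t)|+\tilde\eps^v(t),
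\end{equation}
where $\tilde\eps^v(t)\ge0$ and $\E\,\tilde\eps^v(t)\le\delta+Ct^{3/2}$.

Take a finite $t$-net $\{r_j\}\subset\cR_t$, with corresponding controls $u_j\in\cV_t$. Let $w$ equal $v$ on $[0,t]$ and $u_j$ afterwards, where $j$ is the first index that minimizes $\ip{\Pi(t)}{r_j}$. Then
\[
\ip{\Pi(t)}{r^w(t)}\le U_t(\Pi(t))+t|\Pi(t)|.
\]
Put $D=\ip Q{\rho^v(t)-\rho^w(t)}$. The process that equals $w$ on $\{D>0\}\in\cG_t$ and $v$ elsewhere is a control. Its Bayesian cost is $\ip Q{\bJ(v)}-\E D^+$, so $\E D^+\le\delta$. Applying \eqref{fr} to $v$ and $w$ gives \eqref{dpp} with $\tilde\eps^v=D^++C(\eps^v+\eps^w)$.

\smallskip
\emph{Step 2 (Extreme risk vectors persist).} We claim that
\begin{equation}\label{persist}
\E|\rho^{v_n^\pm}(\tau)-r^\pm|\to0\qquad\text{as }(\tau,n)\to(0,\infty).
\end{equation}
Take any sequence $(\tau,n)\to(0,\infty)$. By \eqref{fr2}, the bounded random vectors $r^{v_n^\pm}(\tau)$ lie within $C\tau$ of $\cC$, and their means tend to $r^\pm$. Every weak limit of their laws is thus a probability on $\cC$ with barycentre $r^\pm$. As $r^\pm$ is extreme, this limit is the Dirac mass at $r^\pm$. Using \eqref{fr2} once more gives \eqref{persist}.

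\smallskip
\emph{Step 3 (Near-ties occupy a thin set).} For $z\in H$ put $q(z)=(Q_\theta\exp z_\theta)_\theta$. For $\eta\in(0,1)$, let $S_t$ be the compact set of those $z\in H$ with $|z|\le\eta$ for which there are $s^+,s^-\in\overline{\cR_t}$ satisfying
\begin{equation}\label{St}
|s^\pm-r^\pm|\le\eta,\qquad\ip{q(z)}{s^\pm}\le U_t(q(z))+(C_0+1)t|q(z)|.
\end{equation}
Let $z,\tilde z\in S_t$, with associated vectors $q,s^\pm$ and $\tilde q,\tilde s^\pm$. By \eqref{St} and the definition of $U_t$,
\[
\ip{q-\tilde q}{s^+-\tilde s^-}=\ip q{s^+-\tilde s^-}+\ip{\tilde q}{\tilde s^--s^+}\le Ct.
\]
The same holds with the superscripts $+$ and $-$ exchanged. Hence
\[
|\ip{q-\tilde q}{r^+-r^-}|\le Ct+2\eta|q-\tilde q|.
\]
If $z-\tilde z=\lambda e$, then $|q_\theta-\tilde q_\theta-\lambda Q_\theta e_\theta|\le C\eta|\lambda|$. It follows that $a|\lambda|\le C_1t+C_1\eta|\lambda|$, with $C_1$ independent of $\eta$. Fix $\eta\le a/(2C_1)$ and put $C_2=2C_1/a$. Then
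\begin{equation}\label{thin}
z,\ z+\lambda e\in S_t\quad\Longrightarrow\quad|\lambda|\le C_2t.
\end{equation}

\smallskip
\emph{Step 4 (The log-likelihood is trapped).} Let $\ell(t)$ be the orthogonal projection of $\log L(t)=(\log L_\theta(t))_\theta$ onto $H$. Then $\Pi(t)$ is a positive multiple of $q(\ell(t))$. We claim that for some $k_0$ and all $k_1\ge k_0$,
\begin{equation}\label{trap}
\PP\big(\ell(t_k)\in S_{t_k}\text{ for }k_0\le k\le k_1\big)\ge\tfrac12.
\end{equation}
Let $0<\eta'\le\min(\eta,\frac12)$, and consider the following conditions, required for both $v=v_n^+$ and $v=v_n^-$:
\begin{gather}
\sup_{t\le t_{k_0}}|\log L(t)|\le\eta',\qquad\sup_{k\ge k_0}|\rho^{v_n^\pm}(t_k)-r^\pm|\le\eta/2,\label{ev1}\\
\eps^v(t_k)\le t_k,\qquad\tilde\eps^v(t_k)\le t_k|Q|/2\qquad(k_0\le k\le k_1).\label{ev2}
\end{gather}
Under these conditions, \eqref{fr} gives $|r^v(t_k)-\rho^v(t_k)|\le C(\eta'+t_{k_0})$. This is at most $\eta/2$ once $\eta'$ is small and $k_0$ is large. Also $|\Pi(t_k)|\ge|Q|/2$. By \eqref{dpp} and homogeneity, $s^\pm=r^{v_n^\pm}(t_k)$ then satisfy \eqref{St} at $z=\ell(t_k)$. So $\ell(t_k)\in S_{t_k}$ for $k_0\le k\le k_1$.

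By continuity of $L$, Doob's inequality and \eqref{persist}, the event \eqref{ev1} has probability at least $\frac34$ for all large $k_0$ and $n$. By Markov's inequality, \eqref{ev2} fails with probability at most
\[
C\sum_{k=k_0}^{k_1}\big(t_k^{1/2}+\delta_n/t_k\big).
\]
The event in \eqref{trap} does not depend on $n$. Fixing $k_0$ large and letting $n\to\infty$ for each $k_1$ proves \eqref{trap}.

\smallskip
\emph{Step 5 (It escapes).} The increment $\ell(t_k)-\ell(t_{k+1})$ is Gaussian in $H$ and independent of $\cG_{t_{k+1}}$. For $\mu\in H$, its inner product with $\mu$ has variance
\[
\int_{t_{k+1}}^{t_k}\Big|\sum_\theta\mu_\theta g_\theta\Big|^2ds\ge\gamma_k(e)\ip\mu e^2.
\]
So it has the law of $\xi'+\sqrt{\gamma_k(e)}\,\xi e$, where $\xi$ is standard normal and independent of $\xi'$. By \eqref{thin} and the bound $\PP(|\xi|>x)\ge c_0\exp(-x^2)$,
\[
\PP\big(\ell(t_k)\in S_{t_k}\,\big|\,\cG_{t_{k+1}}\big)\le\PP\big(\sqrt{\gamma_k(e)}\,|\xi|\le C_2t_k\big)\le1-c_0\exp\big(-C_2^2t_k^2/\gamma_k(e)\big).
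\]
By successive conditioning, the probability in \eqref{trap} is at most the product of these bounds over $k_0\le k\le k_1$. Since $e$ is excited, the product tends to $0$ as $k_1\to\infty$. This contradicts \eqref{trap}.
\end{proof}

\subsection{Necessary Condition}

\begin{theorem}\label{nec}
Suppose that one of the following holds.
\begin{itemize}
\item[\rm(A)] $K=2$, \eqref{test} fails, and $\mu=(1,-1)$.
\item[\rm(B)] The $g_\theta$ are constant, $\mu\in H\setminus\{0\}$, and $\sum_\theta\mu_\theta g_\theta=0$.
\end{itemize}
Then there is a system with $h_\theta=g_\theta$, $\sigma_\theta=\beta_\theta=0$, convex $V$, and smooth time-independent $b_\theta,\Psi_\theta$, for which the following hold with $\cQ=\cP$. The uniform prior $\bar Q$ is the only least favourable prior. Problem {\rm(B$_{\bar Q}$)} has two optimal controls whose risk vectors differ by a nonzero multiple of $\mu$. Problem {\rm(PRUC)} has no optimal control.
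\end{theorem}

\begin{proof}
We use a proper scoring rule \cite{Sav} to prescribe a nonlinear function of the posterior as the running cost. The resulting problem is solved by a comparison argument, as in the bang-bang problems of \cite{Ben,IW}.

\smallskip
\emph{Step 1 (The system).} Let $N>1$ and $f(y)=\exp(-y^2/N^2)$. For $p$ in the relative interior of $\cP$, put
\[
\text{(A)}\quad\chi(p)=\sqrt{p_1p_2},\quad b_0=0;\qquad\quad
\text{(B)}\quad\chi(p)=\exp\Big(-\sum_\theta\frac1{p_\theta}\Big),\quad b_0=\frac12\sum_\theta\mu_\theta|g_\theta|^2.
\]
Extend $\chi$ to $(0,\infty)^K$ by homogeneity of degree one. Since $\mu\in H$, the function
\[
\Phi(x,q)=\chi(q)f(x+\ip\mu{\log q})
\]
is also homogeneous of degree one in $q$. On $\R\times\cP$ it extends smoothly to the boundary, with all derivatives vanishing there. This is due to the decay of $f$ in case (A), and of $\chi$ in case (B).

Choose $C_*$ so large that $\psi(x,p)=\Phi(x,p)-C_*|p|^2$ is strictly concave in $p\in\cP$ whenever $|x|\le(N+|b_0|)T$. Let $c_\theta(x,p)$ be the value, at the $\theta$th vertex of $\cP$, of the tangent plane to $\psi(x,\cdot)$ at $p$. For such $x$ and all $p,p'\in\cP$,
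\begin{equation}\label{score}
\sum_\theta p'_\theta c_\theta(x,p)\ge\psi(x,p'),\quad\text{with equality if and only if }p=p'.
\end{equation}
The control is $v=(a,p)\in V=[-1,1]\times\cP$. Set
\[
\xi(t)=\int_0^t(Na(s)+b_0)ds,\qquad J_\theta(v)=\E\int_0^TL_\theta(t)c_\theta(\xi(t),p(t))dt-r^0_\theta,
\]
with constants $r^0_\theta$ to be chosen. To put this in the form \eqref{state}, take $\int c_\theta dt$ as a second state coordinate, and cut off the coefficients outside the bounded reachable set.

\smallskip
\emph{Step 2 (Reduction).} Let $\hat p=L/\sum_\theta L_\theta$ be the posterior under $\bar Q$. Put
\[
y(t)=\xi(t)+\ip\mu{\log L(t)}=B(t)+N\int_0^ta(s)ds,
\]
where $B=\log(L_1/L_2)$ in case (A) and $B=0$ in case (B). By \eqref{score}, $v$ is optimal for (B$_{\bar Q}$) exactly when $p=\hat p$ almost everywhere and $a$ minimizes
\begin{equation}\label{red}
\E\int_0^T\chi(L(t))f(y(t))dt.
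\end{equation}
By Euler's identity, $c_\theta(\xi,\hat p)$ equals $\partial_{q_\theta}\Phi(\xi,L)$ plus a term that does not involve $\xi$. So when $p=\hat p$,
\begin{equation}\label{risk}
J_\theta(v)=\mathrm{const}_\theta+\E\int_0^TL_\theta\,\partial_\theta\chi(L)f(y)dt+\mu_\theta A(v),\qquad A(v)=\E\int_0^T\chi(L)f'(y)dt.
\end{equation}
We shall prove the following for a suitable $N$.

\smallskip
$(*)$ \emph{Optimal controls for {\rm(B$_{\bar Q}$)} exist. Among them, the middle term in \eqref{risk} is constant, $A(v)$ never vanishes, and $A(v)$ takes both signs.}
\smallskip

In case (B), \eqref{red} is minimal exactly when $|y(t)|=Nt$ for all $t$. By the zero-one law, this means $a\equiv1$ or $a\equiv-1$. Since $f$ is even and $f'<0$ on $(0,\infty)$, $(*)$ follows.

\smallskip
\emph{Step 3 (Proof of $(*)$ in case {\rm(A)}).} Here $L_\theta\partial_\theta\chi(L)=\chi(L)/2$. So the middle term in \eqref{risk} is half of \eqref{red}, and it is the same for all minimizers.

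Let $\PP^*$ be the equivalent probability under which $G$ has drift $(g_1+g_2)/2$. Its density on $\cG_t$ is $\exp(I(t)/8)\chi(L(t))$. Under $\PP^*$, the process $B$ is a martingale with quadratic variation $I$, and \eqref{red} equals
\[
\int_0^T\exp(-I(t)/8)\,\E^*f(y(t))\,dt.
\]
Let $\sgn_\pm$ be the sign function with value $\pm1$ at zero, and let $s$ be either of the two. The martingale $\tilde B=\int s(y)dB$ has quadratic variation $I$, so it has the law of $B$. Tanaka's formula and Skorokhod's reflection lemma give
\[
|y(t)|=\sup_{r\le t}\Big(\tilde B(t)-\tilde B(r)+N\int_r^ts(y)a\,du\Big)\le Z(t):=\sup_{r\le t}\big(\tilde B(t)-\tilde B(r)+N(t-r)\big).
\]
The law of $Z$ does not depend on the control.

This bound is attained. Start from $y^0(t)=B(t)+Nt$, and put
\[
y^{j+1}(t)=B(t)+N\int_0^t\sgn_+(y^j(u))du.
\]
Since $\sgn_+$ is nondecreasing and right-continuous, the $y^j$ decrease to an adapted solution of $y^+=B+N\int\sgn_+(y^+)du$. The control $a=\sgn_+(y^+)$ has $|y^+|=Z$ for the choice $s=\sgn_+$. Starting from $B(t)-Nt$ and using $\sgn_-$ gives $y^-$ in the same way. As $f$ is strictly decreasing in $|y|$, both controls are optimal, and every optimal control satisfies $|y|=Z$.

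Take any optimal control, and let
\[
\Omega_N=\{|\tilde B(t)|\le\sqrt N\,t\text{ for all }t\le T\}.
\]
The probability $\PP^*(\Omega_N)$ does not depend on the control. Because \eqref{test} fails, it tends to $1$ as $N\to\infty$, by Lemma \ref{tests}(ii). On $\Omega_N$ we have $|y(t)|=\tilde B(t)+Nt>0$ for all $t\in(0,T]$, so $y$ keeps one sign. The events that $y$ is positive, respectively negative, on some interval $(0,\delta)$ belong to $\cG_{0+}$. For large $N$, one of them therefore has probability one. Denote the corresponding sign by $\varsigma(v)$.

On $\Omega_N$ we have $|y(t)/N-\varsigma(v)t|\le T/\sqrt N$. Also $Nf'(y)=-2(y/N)\exp(-y^2/N^2)$ is a bounded Lipschitz function of $y/N$. Hence, uniformly over optimal controls,
\[
NA(v)=-\varsigma(v)\int_0^T2t\exp\big(-t^2-I(t)/8\big)dt+o(1)\qquad(N\to\infty).
\]
On the event that $|B(t)|\le\sqrt N\,t$ for all $t$, the iterations are stationary and $y^\pm(t)=B(t)\pm Nt$. So both signs occur. This proves $(*)$ for large $N$.

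\smallskip
\emph{Step 4 (Conclusion).} By $(*)$, we can choose $r^0$ so that $\bJ(v)=A(v)\mu$ for every optimal control of (B$_{\bar Q}$). Then $U(\bar Q)=0$, so $J\ge0$. Since $A(v)$ takes both signs, Lemma \ref{convex} gives $0\in\cC$. Thus $\inf J=0$ and $U\le0$, and $\bar Q$ is least favourable.

If $J(v)=0$, then $v$ is optimal for (B$_{\bar Q}$). But then $\bJ(v)=A(v)\mu$ is a nonzero vector in $H$, so it has a positive coordinate. This is a contradiction, so (PRUC) has no optimal control.

Finally, suppose $Q\in\cP$ and $U(Q)=0$. Then $\ip Q\mu=0$, so the optimal controls of (B$_{\bar Q}$) are optimal for (B$_Q$) too. By \eqref{score}, $\hat p$ must be the posterior under $Q$. Hence $Q=\bar Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Lemma \ref{tests} and Theorem \ref{suff} give (a)$\Rightarrow$(b). Lemma \ref{equiv}(ii) gives (b)$\Rightarrow$(c), and (c)$\Rightarrow$(d) is immediate. If (a) fails, Theorem \ref{nec} applies and (d) fails.
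\end{proof}

\begin{remark}
For constant $g$, the two theorems identify all possible ties. For $x\in\R^d$, the projection $e$ of $(\ip x{g_\theta})_\theta$ onto $H$ is either zero or excited, because $\gamma_k(e)\ge t_{k+1}/|x|^2$. So for $r^\pm\in F(Q)$, the vector $\mu=(Q_\theta(r^+_\theta-r^-_\theta))_\theta$ satisfies $\sum_\theta\mu_\theta=0$ and $\sum_\theta\mu_\theta g_\theta=0$. By Theorem \ref{nec}, every such affine dependence occurs, up to a scalar factor, in some system.
\end{remark}

\begin{remark}\label{corr}
If the state equation may contain an arbitrary $dG$ term, ties occur for every $g$. Take any $\mu\in H\setminus\{0\}$, the weight $\chi$ of case (B), and $d\xi=Na\,dt-d\ip\mu{\log L}$. All derivatives of $f$ are bounded, so $C_*$ can be chosen uniformly in $x\in\R$. Then $y=N\int a\,dt$, and Step 2 again gives two optimal controls with different risk vectors.
\end{remark}

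\section{A Portfolio Selection Problem with Two $g$-Expectations}\label{S5}

The bull and bear example of \cite[Example 1.1]{HWX} minimizes the larger of two $g$-expectations of terminal wealth. The wealth is driven by $G$, but the investor can remove that noise by staying out of the market. This avoids the obstruction in Remark \ref{corr}.

Let $K=2$ and $d=1$. Add a term $\bar\sigma_\theta(X^v_\theta(t),v(t),\alpha(t-))dG(t)$ to the equation for $X^v_\theta$ under $\PP$.

\begin{assumption}\label{B}
All coefficients, including $\bar\sigma_\theta$, satisfy Assumption \ref{A} and do not depend on $t$. The drift $h_\theta$ depends only on the regime. There is $a_0\in V$ with $\sigma_\theta(\cdot,a_0,\cdot)=0$ and $\bar\sigma_\theta(\cdot,a_0,\cdot)=0$ for $\theta=1,2$.
\end{assumption}

Given $\kappa_1,\kappa_2\ge0$, redefine the risks as $J_\theta(v)=Y_\theta(0)$, where
\[
dY_\theta=-\big(h_\theta(\alpha(t-))\bar Z_\theta+\kappa_\theta|\bar Z_\theta|\big)dt+Z_\theta dW+\bar Z_\theta dG+\tilde Z_\theta\bullet dM,\qquad Y_\theta(T)=\Psi_\theta(X^v_\theta(T)).
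\]
This is the $\kappa$-ignorance model of Chen and Epstein \cite{CE}. The generator is Lipschitz, so there is a unique square-integrable solution \cite[Theorem 2.3]{HWX}. For an $(\cF_t)$-predictable process $\nu$ with $|\nu|\le\kappa_\theta$, let $\PP^{\theta,\nu}$ be the Girsanov transform that gives $G$ the drift $h_\theta(\alpha)+\nu$. It leaves the law of $\alpha$ unchanged. Taking expectations in the backward equation shows that
\begin{equation}\label{dual}
J_\theta(v)=\max_\nu\E^{\theta,\nu}\Psi_\theta(X^v_\theta(T)),
\end{equation}
with the maximum attained at $\nu=\kappa_\theta\sgn\bar Z_\theta$. Define $J$, $U$ and $F(Q)$ from these risks, and put
\[
\Delta=|h_1(i_0)-h_2(i_0)|-\kappa_1-\kappa_2.
\]
Thus $\Delta>0$ means that the two intervals of possible initial drifts are disjoint.

\begin{theorem}\label{gexp}
\begin{itemize}
\item[\rm(i)] Let Assumption \ref{B} hold and let $\Delta>0$. Then $U$ is $C^1$ on $(0,\infty)^2$. If $\bar Q$ is a least favourable prior of full support, then {\rm(PRUC)} and {\rm(B$_{\bar Q}$)} have the same minimizing sequences. Moreover, for $0<\delta<T$, every $\delta$-optimal control of {\rm(B$_{\bar Q}$)} satisfies
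\[
J(v)\le\inf J+\frac{C\sqrt\delta}{\Delta\min(\bar Q_1,\bar Q_2)}.
\]
\item[\rm(ii)] For all constants $h_\theta,\kappa_\theta$ with $\Delta\le0$, there is a system satisfying Assumption \ref{B} for which, with $\cQ=\cP$, the uniform prior is least favourable and has optimal controls, while {\rm(PRUC)} has none.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1 (Choosing between two controls).} Let $y^v_\theta(t,x,i)$ be the right-hand side of \eqref{dual} for the horizon $t$ and the initial data $(x,i)$. Under each $\PP^{\theta,\nu}$ the state equation has uniformly bounded and Lipschitz coefficients, and the measure does not depend on $x$. So $y^v_\theta$ is Lipschitz in $x$. By Taylor's formula for $\Psi_\theta$, it is also Lipschitz in $t$. Both constants are independent of $v$.

Let $v,v'$ be controls, $D=\bJ(v)-\bJ(v')$, $s\in\{-1,1\}$, $0<\eps<T$, and $E=\{sG(\eps)>0\}$. Let $w$ equal $a_0$ on $[0,\eps]$. Afterwards, restart the clock and apply to $G(\eps+\cdot)-G(\eps)$ the rule $v$ on $E$ and the rule $v'$ on $E^c$. Given $\cF_\eps$, the continuation of $\nu$ is an admissible drift for the restarted system. Hence
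\[
\E^{\theta,\nu}[\Psi_\theta(X^w_\theta(T))|\cF_\eps]\le\big(\1_Ey^v_\theta+\1_{E^c}y^{v'}_\theta\big)(T-\eps,X^w_\theta(\eps),\alpha(\eps)).
\]
Outside an event of probability at most $C\eps$, the chain does not jump on $[0,\eps]$. In that case $|X^w_\theta(\eps)-x_0|\le C\eps$, and the drift of $G$ stays within $\kappa_\theta$ of $h_\theta(i_0)$. Expanding the normal distribution function at zero gives
\[
\Big|\PP^{\theta,\nu}(E)-\frac12-sh_\theta(i_0)\sqrt{\frac\eps{2\pi}}\Big|\le\kappa_\theta\sqrt{\frac\eps{2\pi}}+C\eps.
\]
Together with \eqref{dual}, these bounds yield
\begin{equation}\label{paste}
J_\theta(w)\le\frac{J_\theta(v)+J_\theta(v')}2+\sqrt{\frac\eps{2\pi}}\big(sh_\theta(i_0)D_\theta+\kappa_\theta|D_\theta|\big)+C\eps.
\end{equation}

\emph{Step 2 (Proof of {\rm(i)}).} Let $v,v'$ be $\delta$-optimal for a prior $Q$ of full support. Then $|Q_1D_1+Q_2D_2|\le\delta$. For one of the two choices of $s$,
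\[
\sum_\theta Q_\theta\big(sh_\theta(i_0)D_\theta+\kappa_\theta|D_\theta|\big)\le-\Delta Q_1|D_1|+C\delta.
\]
Take $\eps=\delta$ in \eqref{paste}, and use $\ip Q{\bJ(w)}\ge U(Q)$. This gives $\Delta Q_1|D_1|\le C\sqrt\delta$. By symmetry, $\Delta Q_2|D_2|\le C\sqrt\delta$. Hence $F(Q)$ is a single point, and Lemma \ref{equiv}(i) and (ii) apply. Letting $v'$ run through a minimizing sequence gives
\[
|J_\theta(v)-\partial_\theta U(Q)|\le\frac{C\sqrt\delta}{\Delta Q_\theta}.
\]
The stated estimate follows from Lemma \ref{equiv}(ii) with $Q=\bar Q$.

\emph{Step 3 (Proof of {\rm(ii)}).} Use the dynamics and costs of Example \ref{ex}, with $a_0=0$. Choose a constant $c$ in both intervals $[h_\theta-\kappa_\theta,h_\theta+\kappa_\theta]$, and let $\E^c$ be the expectation under which $G$ has drift $c$. By \eqref{dual},
\[
J_1(v)+J_2(v)\ge2\E^c[T^2-X(T)^2]\ge0.
\]
The sum vanishes exactly for $v\equiv\pm1$, whose risk vectors are $\pm(T,-T)$. Applying \eqref{paste} to these two controls gives $\inf J=0$. So the uniform prior is least favourable, and no control has $J=0$.
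\end{proof}

\begin{example}
Let the interest rate be zero. In market $\theta$, let a stock $S$ have volatility $\sigma>0$ and appreciation rate $m_\theta(\alpha(t))$. The investor observes $G=\sigma^{-1}\log(S/S(0))$, whose drift is $h_\theta=(m_\theta-\sigma^2/2)/\sigma$. If the amount $v$ held in the stock lies in a compact set containing $0$, the wealth satisfies
\[
dX=\tfrac12\sigma^2v\,dt+\sigma v\,dG-\beta\bullet dM,
\]
where the constants $\beta_{ij}$ are switching costs. Assumption \ref{B} holds for any bounded losses $\Psi_\theta$ with bounded Lipschitz derivatives, such as a smoothed shortfall indicator. So Theorem \ref{gexp}(i) applies whenever
\[
|m_1(i_0)-m_2(i_0)|>\sigma(\kappa_1+\kappa_2).
\]
If the least favourable probability $\lambda$ of a bull market lies in $(0,1)$, then every minimizer of $\lambda Y_1(0)+(1-\lambda)Y_2(0)$ also minimizes $\max(Y_1(0),Y_2(0))$. Neither convexity of the losses nor uniqueness of the minimizer is needed.
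\end{example}

\section{Conclusions}\label{S6}

For the systems \eqref{state}, whether a least favourable prior of full support always determines the robust control is decided in the first instants of observation. For two models the exact condition is the test \eqref{test}, and for constant frozen drifts it is affine independence. For three or more models with time-dependent frozen drifts, we have proved only the sufficient condition of Theorem \ref{suff}. Our results transfer existence from the Bayesian problem to the robust one, but they do not assert that the Bayesian problem has an optimal control.

\end{document}
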